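\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\Post}{\mathrm{Post}}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}

\title{Nonblocking Enforcement of Strong $K$-Step Opacity for Every $K$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Strong $K$-step opacity of a finite automaton can be verified at a cost independent of $K$, and for large $K$ it coincides with strong infinite-step opacity.
We study the corresponding questions for enforcement by a nonblocking supervisor.
Here the coincidence fails, because a supervisor can wait for a secret to expire.
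For a nondeterministic plant with $n$ states and a publicly known supervisor that observes the same events as the intruder, we prove that every $K$ is enforceable as soon as $K=2n^33^n$ is, and that the base $3$ is optimal.
A concurrent composition that does not depend on $K$ decides whether this happens.
If it does, one finite automaton with one counter provides a supervisor for each $K$.
The problem remains decidable when the supervisor is unknown to the intruder and the observations are arbitrary, and when it is known and sees no more than the intruder.
In both of these settings the worst-case bound on $K$ is $2^{2^{n\pm o(n)}}$.
\end{abstract}

\section{Introduction}\label{sec1}

A discrete-event system is opaque if an intruder who watches some of its events can never be certain that something secret has happened.
Many secrets lose their value with time, and $K$-step opacity~\cite{Saboori} therefore protects only the last $K$ observations.
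Its strong form ($K$-SSO), due to Falcone and Marchand~\cite{Falcone}, asks for a single explanation of the observation that avoids the secret states during this whole period.

The role of $K$ in \emph{verification} is well understood.
Ma, Yin, and Li~\cite{Ma} showed that $K$-SSO becomes strong infinite-step opacity (Inf-SSO) when $K$ reaches $n(2^n-1)$, where $n$ is the number of states.
Han, Zhang, and Li~\cite{Han22} gave a smaller bound for their formulation of the property, together with a concurrent composition that verifies it for all $K$ at once.
Other efficient methods appear in~\cite{Balun,Wintenberg}.

Less is known about \emph{enforcement}.
The supervisors of~\cite{Ma} are built for one $K$ at a time, from a recognizer with up to $2^{(K+2)n}$ states.
The paper~\cite{Han22} closes by proposing concurrent composition as a route to better enforcement algorithms.
Its sequel~\cite{Han24} does so for a different mechanism, in which transitions are deleted before the system starts.
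Supervisory control of other opacity notions has been studied for supervisors that the intruder knows~\cite{Dubreil} and does not know~\cite{Tong}, and with costs for revealing a secret~\cite{Xie}.

We ask how long a supervisor can protect the secret while the plant remains able to complete its task.
Let $K^*$ be the supremum of the values of $K$ for which a nonblocking supervisor enforces $K$-SSO.
Trying $K=0,1,2,\ldots$ does not terminate if $K^*=\infty$.
Solving the infinite-step problem does not help either: Example~\ref{ex:wait} has $K^*=\infty$, although no nonblocking supervisor enforces Inf-SSO.
To our knowledge, neither a bound on finite values of $K^*$ nor an algorithm for computing $K^*$ has been published.
Our contributions are the following.
\begin{itemize}
\item Suppose that the supervisor is publicly known and observes the same events as the intruder.
We characterize $K^*=\infty$ by a concurrent composition that is independent of $K$, and we prove that otherwise $K^*<2n^33^n$ (Theorem~\ref{th:main}).
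Controllable events need not be observable.
The base $3$ cannot be lowered (Theorem~\ref{th:low1}), whereas the bounds for verification have base $2$.
\item In the same setting, if $K^*=\infty$, all values of $K$ are served by one finite automaton and a counter that counts up to $K$.
For any plant, synthesis takes single-exponential time, independent of $K$, if a fixed relative gap in $K$ is tolerated (Corollary~\ref{cor:approx}).
\item We show that $K^*$ is computable, and is at most $2^{O(n^22^n)}$ when finite, in three further settings (Theorem~\ref{th:gen}).
These are an unknown supervisor with arbitrary observations, a known supervisor that sees no more than the intruder, and a known supervisor that sees all controllable events and all events that the intruder sees.
In the first two settings, finite values $2^{2^{n-o(n)}}$ occur (Theorem~\ref{th:low2}).
\end{itemize}

The main idea behind Theorem~\ref{th:main} is that the alternative explanations of an observation can be made old one at a time, each on its own cycle.
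A counting argument finds these cycles inside a region that the plant cannot force the supervisor to leave.

We also use several existing ideas.
Nonblocking synthesis under partial observation for a fixed safety specification is solved in~\cite{Yin16}, and we handle nonblockingness by the breakpoint construction of Miyano and Hayashi~\cite{MH}.
With different observations, the problem is related to limitedness of distance automata~\cite{Hashiguchi}, and the game in Section~\ref{sec4} adapts the method of Boja\'nczyk~\cite{Bojanczyk}.
Decidability alone, without our bounds, can presumably also be obtained from weak cost logic on infinite trees~\cite{VandenBoom}.

Section~\ref{sec2} fixes the model.
Section~\ref{sec3} defines $K^*$ and treats a common observation.
Section~\ref{sec4} treats different observations, and Section~\ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

A \emph{plant} is a nondeterministic finite-state automaton $G=(X,\Sigma,\delta,X_0,X_m)$ with $n=|X|$ states, transitions $\delta\subseteq X\times\Sigma\times X$, initial states $X_0\ne\emptyset$, and marked states $X_m$.
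The states are partitioned into secret states $X_S$ and non-secret states $X_{NS}$.
A \emph{run} is a finite path that starts in $X_0$.
A path is \emph{non-secret} if all its states, including both ends, are in $X_{NS}$.

The intruder observes the events in $\Sigma_o\subseteq\Sigma$.
The supervisor observes those in $\Sigma_s\subseteq\Sigma$ and controls those in $\Sigma_c\subseteq\Sigma$.
We write $P$ and $P_s$ for the natural projections onto $\Sigma_o^*$ and $\Sigma_s^*$.
A \emph{decision} is the set of transitions that remain when some subset of $\Sigma_c$ is disabled, and $\Gamma$ is the set of decisions.
A \emph{supervisor} is a map $V:\Sigma_s^*\to\Gamma$.
A run belongs to the closed loop $V/G$ if each of its transitions lies in $V(P_s(w))$, where $w$ is the string preceding that transition.
We call $V$ \emph{nonblocking} if every run of $V/G$ extends to a run of $V/G$ that ends in $X_m$.

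Let $\Delta\subseteq\Sigma$, $\sigma\in\Delta$, and $\gamma\subseteq\delta$.
A \emph{$\Delta$-step with label $(\gamma,\sigma)$} is a path of transitions from $\gamma$ whose string lies in $(\Sigma\setminus\Delta)^*\sigma$.
For $Z\subseteq X$, let $\Post_{\gamma,\sigma}(Z)$ be the set of ends of such steps starting in $Z$.
Define $\Post^{ns}_{\gamma,\sigma}(Z)$ in the same way using only non-secret steps.
Unless stated otherwise, $\Delta=\Sigma_s$.

A state \emph{finishes} under $\gamma$ if it reaches $X_m$ by a possibly empty path in $\gamma$ without events of $\Sigma_s$.
A decision $\gamma$ is \emph{live} at $Z$ if every state reachable from $Z$ by such a path either finishes or starts a step under $\gamma$.
For a supervisor $V$, put
\[
E(\epsilon)=X_0,\qquad E(\alpha\sigma)=\Post_{V(\alpha),\sigma}(E(\alpha)).
\]
We call $\alpha\in\Sigma_s^*$ \emph{feasible} if $E(\alpha)\ne\emptyset$.
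An infinite string is feasible if all its prefixes are.

A \emph{move assignment} gives one move to every feasible $\alpha$ and every $y\in E(\alpha)$.
The move is either a step from $y$ under $V(\alpha)$ or, provided that $y$ finishes under $V(\alpha)$, the move ``finish''.
The assignment determines sets $O(\alpha)\subseteq E(\alpha)$ of \emph{pending} states.
Put $O(\epsilon)=X_0$, and let $O(\alpha\sigma)$ consist of the ends of those moves of states in $O(\alpha)$ that are steps with event $\sigma$.
If there are none, put $O(\alpha\sigma)=E(\alpha\sigma)$ instead, and call this a \emph{reset}.

\begin{lemma}\label{lem:nb}
$V$ is nonblocking if and only if $V(\alpha)$ is live at $E(\alpha)$ for every feasible $\alpha$, and some move assignment has infinitely many resets along every infinite feasible string.
\end{lemma}

\begin{proof}
$(\Rightarrow)$ Liveness is immediate.
Give $(\alpha,y)$ the first move of a closed-loop continuation to $X_m$ with the fewest steps.
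Then every chain of consecutive moves is finite.
Only finitely many chains start in a given pending set, so a reset must follow.

$(\Leftarrow)$ By liveness, every run of $V/G$ extends either to $X_m$ or to the end of a step.
From there, follow the assigned moves.
If ``finish'' is never met, we obtain an infinite feasible string.
After its next reset, the state being followed is always pending.
Hence no further reset occurs, a contradiction.
\end{proof}

\section{Enforcement of strong $K$-step opacity for every $K$}\label{sec3}

\subsection{Notion of enforcement horizon}

A run is \emph{$K$-clean} if every occurrence of a secret state on it is followed by more than $K$ events of $\Sigma_o$.
In particular, a run with at most $K$ such events is $K$-clean exactly when it is non-secret.
The plant is $K$-SSO if every run has a \emph{witness}, that is, a $K$-clean run with the same projection under $P$.
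It is Inf-SSO if every run has a non-secret witness.

\begin{definition}\label{de:hor}
A supervisor $V$ \emph{enforces} $K$ if it is nonblocking and every run of $V/G$ has a $K$-clean witness.
For a \emph{public} supervisor, the witness must be a run of $V/G$.
For a \emph{private} supervisor, it may be any run of $G$.
In either setting, the \emph{enforcement horizon} $K^*$ is the supremum of the enforceable $K\in\mathbb N$, with $K^*=-1$ if there is none.
\end{definition}

\begin{remark}
We use the definition of $K$-SSO from~\cite{Falcone,Ma}, stated for runs.
The formulation in~\cite{Han22} is slightly weaker in general; see~\cite{Han24}.
The two agree when $\Sigma_o=\Sigma$, as one sees by applying the latter to a run whose last secret visit is earliest among the runs with a given observation.
Thus the lower bounds in Theorems~\ref{th:low1} and~\ref{th:low2} hold for both.
\end{remark}

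\begin{example}\label{ex:wait}
Let $X=\{0,1,2,3\}$, $X_0=\{0,2\}$, $X_S=\{0\}$, and $X_m=\{2,3\}$, with transitions
\[
0\xrightarrow{a}1,\qquad 1\xrightarrow{a}1,\qquad 1\xrightarrow{b}3,\qquad 2\xrightarrow{a}2.
\]
Both parties observe both events, and $\Sigma_c=\{b\}$.
Disabling $b$ until $K$ events have occurred enforces $K$, so $K^*=\infty$.
But every nonblocking supervisor allows some string $a^jb$, which reveals the initial state.
So no nonblocking supervisor enforces Inf-SSO.
\end{example}

For $\beta\in\Sigma_o^*$, consider the runs with projection $\beta$ that are empty or end with an event of $\Sigma_o$.
We take runs of $V/G$ if $V$ is public, and runs of $G$ if it is private.
Let $D(\beta)$ be the set of their last states, and let $Y_j(\beta)$ be the set of last states of the $j$-clean ones.
Then $Y_0(\beta)\supseteq Y_1(\beta)\supseteq\cdots$.
A nonblocking $V$ enforces $K$ if and only if $Y_K(\beta)\ne\emptyset$ for every projection $\beta$ of a closed-loop run.

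If $V$ is private, put $\gamma=\delta$.
If $V$ is public and $\Sigma_s\subseteq\Sigma_o$, put $\gamma=V(P_s(\beta))$.
In both cases, using $\Sigma_o$-steps,
\begin{equation}\label{eq:rec}
\begin{aligned}
&D(\epsilon)=X_0, && D(\beta\sigma)=\Post_{\gamma,\sigma}(D(\beta)), && Y_0(\beta)=D(\beta)\cap X_{NS},\\
&Y_j(\epsilon)=X_0\cap X_{NS}, && Y_{j+1}(\beta\sigma)=\Post^{ns}_{\gamma,\sigma}(Y_j(\beta)).
\end{aligned}
\end{equation}

\subsection{Structure of concurrent composition with promotions}

In the rest of Section~\ref{sec3}, the supervisor is public and $\Sigma_s=\Sigma_o$, so that $D=E$.
Theorem~\ref{th:main}, Algorithm~\ref{alg}, and Corollary~\ref{cor:approx} apply to any family $\Gamma$ of subsets of $\delta$.
We use this freedom in Section~\ref{sec4}.

A \emph{pair} is a tuple $(E,A)$ with $E\subseteq X$ and $\emptyset\ne A\subseteq E\cap X_{NS}$.
The set $E$ is the state estimate, and $A$ holds states known to have a sufficiently long non-secret past.
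There are at most $3^n$ pairs.
Put $p_0=(X_0,X_0\cap X_{NS})$.
The $(\gamma,\sigma)$-\emph{successor} of $(E,A)$ is $(\Post_{\gamma,\sigma}(E),\Post^{ns}_{\gamma,\sigma}(A))$.

Given a set $\W$ of pairs, a decision $\gamma$ is \emph{admissible} at $(E,A)$ if it is live at $E$ and every $(\gamma,\sigma)$-successor with a nonempty first component belongs to $\W$.

\begin{definition}\label{de:cc}
The graph $Cc(\W)$ has the vertices $(y,E,A)$ with $(E,A)\in\W$ and $y\in E$.
It has two kinds of edges.
\begin{itemize}
\item An \emph{ordinary edge} with label $(\gamma,\sigma)$ leads from $(y,E,A)$ to $(y',E',A')$ if $\gamma$ is admissible at $(E,A)$, the $(\gamma,\sigma)$-successor of $(E,A)$ is $(E',A')$, and a step with this label leads from $y$ to $y'$.
\item A \emph{promotion edge} leads from $(y,E,A)$ to a vertex $(y,E,A\cup\{x\})$ if there is a nonempty closed walk of ordinary edges at $(y,E,A)$ whose label sequence also labels a sequence of non-secret steps from $x$ to $x$.
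\end{itemize}
A vertex $(y,E,A)$ is \emph{final} if $y$ finishes under some decision admissible at $(E,A)$.
The set $\W$ is \emph{viable} if every vertex of $Cc(\W)$ can reach a final vertex.
\end{definition}

A promotion represents waiting.
By repeating the closed walk, the supervisor gives $x$ as long a non-secret past as it likes, without changing $y$, $E$, or $A$.

\subsection{Enforcement for every $K$ and an upper bound on $K$}

\begin{theorem}\label{th:main}
For public supervisors with $\Sigma_s=\Sigma_o$, the following are equivalent:
\begin{enumerate}
\item[(i)] $K^*=\infty$;
\item[(ii)] $K=2n^33^n$ is enforceable;
\item[(iii)] $p_0$ belongs to a viable set.
\end{enumerate}
If they hold, each $K$ is enforced by a supervisor consisting of a counter with range $\{0,\ldots,K\}$ and a finite control with $2^{O(n)}$ states that does not depend on $K$.
\end{theorem}

\begin{proof}
The implication (i)$\Rightarrow$(ii) is trivial.

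\medskip\noindent
(iii)$\Rightarrow$(i).
Let $\W\ni p_0$ be viable.
For each vertex, fix a simple path to a final vertex and a decision showing that this vertex is final.
For each promotion edge, fix a shortest closed walk as in Definition~\ref{de:cc}; its length is at most $n^23^n$.
Given $K$, the \emph{plan} of a vertex is its fixed path, with $K$ turns of the corresponding closed walk inserted before each promotion, followed by the final decision.

The supervisor stores a pair $(E,A)\in\W$, the pending set $O$, a \emph{leader} $y\in O$, and a position in a plan at which the current vertex is $(y,E,A)$.
It starts with $p_0$, with $O=X_0$, and with the plan for an arbitrary leader.
Promotions are carried out as soon as the plan reaches them.
Otherwise the next item of the plan is an ordinary edge or the final decision, and the supervisor issues the decision of that item.
The leader's move is, respectively, the step of that edge or ``finish''.
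The other states of $E$ receive arbitrary moves, which exist by liveness.

After an observation $\sigma$, the supervisor updates the pair and $O$.
The new pair is in $\W$ by admissibility.
If the leader's move was a step with event $\sigma$, its end continues as leader and the plan advances.
Otherwise the plan is abandoned.
Any state of the new pending set then becomes leader, and the plan of its vertex begins.

Plans are finite, so infinitely many are abandoned along every infinite feasible string.
Each time, $|O|$ decreases or a reset occurs, and $|O|$ increases only at resets.
By Lemma~\ref{lem:nb}, the supervisor is nonblocking.

After each feasible $\alpha$ we have $E=E(\alpha)$, and we claim that $A\subseteq Y_K(\alpha)$.
This holds initially.
It is preserved by an observation, by~\eqref{eq:rec} and $Y_{K+1}\subseteq Y_K$.
When $x$ is promoted, $K$ turns of the closed walk have just been completed.
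Before them, $x$ was in $E\cap X_{NS}=Y_0$, and they carry at least $K$ non-secret steps from $x$ to $x$.
So $x\in Y_K(\alpha)$, which proves the claim.
As $A\ne\emptyset$, the supervisor enforces $K$.
The only part of its memory that depends on $K$ is the number of completed turns.

\medskip\noindent
(ii)$\Rightarrow$(iii).
Put $N=n^33^n$, and let $V$ enforce $2N$.
The \emph{rank} of a pair $(E,A)$ is the least $j$ such that
\[
E=E(\alpha)\quad\text{and}\quad A\supseteq Y_j(\alpha)\quad\text{for some feasible }\alpha.
\]
It is $\infty$ if there is no such $j$.
Enlarging $A$ does not increase the rank, and $p_0$ is a pair of rank $0$.

\emph{Step 1: choice of $\W$.}
Let $F(j)$ be the number of pairs of rank at most $j$, with $F(-1)=0$, and put $g(j)=j-n^3F(j)$.
Let $J\ge0$ be least with $g(J)\ge N$.
Since $F\le3^n$, we have $J\le2N$.
For $0\le j\le J$ we have $g(J)-g(j-1)\ge1$, and moreover $J\ge N+n^3F(J)$.
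These two facts give
\begin{equation}\label{eq:gap}
n^3\bigl(F(J)-F(j-1)\bigr)\le J-j\quad(0\le j\le J),\qquad 2n^3F(J)\le J.
\end{equation}
Let $\W$ be the set of pairs of rank at most $J$.
For every feasible $\alpha$ and every pair $(E(\alpha),A)$,
\begin{equation}\label{eq:adm}
A\supseteq Y_i(\alpha)\text{ with }i<J\quad\Longrightarrow\quad V(\alpha)\text{ is admissible at }(E(\alpha),A).
\end{equation}
Indeed, $V(\alpha)$ is live by Lemma~\ref{lem:nb}.
If $\alpha\sigma$ is feasible, the second component of the successor contains $Y_{i+1}(\alpha\sigma)$.
This set is nonempty because $i+1\le2N$, so the successor is a pair of rank at most $J$.

\emph{Step 2: a run to follow.}
Take any vertex of $Cc(\W)$.
Among the vertices reachable from it, choose $v=(y_0,E,A)$ whose pair has the least rank $j$.
It suffices to reach a final vertex from $v$.
The vertices reachable from $v$ use at most $\nu=F(J)-F(j-1)\ge1$ pairs.
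Put
\[
T=n^3\nu,\qquad i=\max\{j,T\}.
\]
By~\eqref{eq:gap}, $i+T\le J$.

Choose a feasible $\alpha_0$ with $E=E(\alpha_0)$ and $A\supseteq Y_j(\alpha_0)$.
Since $V$ is nonblocking, there is a sequence of closed-loop steps through states $y_0,\ldots,y_\ell$, with successive observations $\alpha_0,\ldots,\alpha_\ell$, such that $y_\ell$ finishes under $V(\alpha_\ell)$.
Call a time $t\le\ell$ \emph{attained} if $v$ reaches a vertex
\[
(y_t,E(\alpha_t),A_t)\quad\text{with}\quad A_t\supseteq Y_i(\alpha_t).
\]
Time $0$ is attained.

From an attained time $t$, the next $T$ steps of the sequence, as far as they exist, can be followed by ordinary edges.
Indeed, after $s<T$ of them the third component contains $Y_{i+s}(\alpha_{t+s})$, so~\eqref{eq:adm} applies.
This remains true if promotions are taken on the way.
If $\ell<t+T$, we thereby reach a final vertex.
It remains to show that $t+T$ is attained when $t+T\le\ell$.

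\emph{Step 3: one promotion for each witness.}
For every $z\in Y_T(\alpha_{t+T})$, equation~\eqref{eq:rec} gives states $x^z_s\in E(\alpha_s)$, $t\le s\le t+T$, with $x^z_{t+T}=z$.
They are joined by non-secret steps having the same labels as the steps between the $y_s$.
Divide the $T$ steps into $n$ consecutive phases of $n^2\nu$ steps, and give each $z$ its own phase.

Suppose that we have arrived at the start of the phase of $z$.
Consider what would happen if we followed this phase using ordinary edges only.
We would meet $n^2\nu+1$ tuples $(y_s,x^z_s,E(\alpha_s),A_s)$, and these can take at most $n^2\nu$ values.
So two of them, at times $s<s'$, are equal.
The edges between these times form a closed walk as in Definition~\ref{de:cc} for $x=x^z_s$.
Also $(E(\alpha_s),A_s\cup\{x^z_s\})\in\W$, because the rank does not increase.
We therefore go as far as time $s$, promote $x^z_s$, and continue along the sequence from time $s$.
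At every later time $s''\le t+T$, the third component contains $x^z_{s''}$.

After all phases, the third component contains $Y_T(\alpha_{t+T})\supseteq Y_i(\alpha_{t+T})$.
Thus $t+T$ is attained, and $\W$ is viable.
\end{proof}

Enlarging $\W$ only adds vertices, edges, and final vertices.
Hence Algorithm~\ref{alg} never deletes a member of a viable set, and it ends with the largest viable set.

\begin{algorithm}
\caption{Deciding whether every $K$ is enforceable}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\W$ be the set of all pairs
\WHILE{some vertex $(y,E,A)$ of $Cc(\W)$ reaches no final vertex}
\STATE Delete $(E,A)$ from $\W$
\ENDWHILE
\RETURN ``Yes'' if $p_0\in\W$, and ``No'' otherwise
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{re:time}
The promotion edges are found from the strongly connected components of a graph on the tuples $(y,x,E,A)$.
There are at most $3^n$ deletions, so Algorithm~\ref{alg} takes time $9^nn^{O(1)}|\Sigma||\Gamma|$.
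For the decisions of Section~\ref{sec2}, $|\Gamma|\le2^{|\Sigma_c|}$.
If in addition $\Sigma_c\subseteq\Sigma_o$, the factor $|\Gamma|$ disappears: it suffices to consider the decision that disables exactly the controllable events whose successors lie outside $\W$.
\end{remark}

\begin{example}
In Example~\ref{ex:wait}, event $a$ leads from $p_0$ to $(\{1,2\},\{2\})$.
There $b$ must be disabled.
The $a$-loop promotes state $1$ and gives $(\{1,2\},\{1,2\})$, from which $b$ leads to $(\{3\},\{3\})$.
These four pairs form a viable set.
\end{example}

The upper bound also helps when $K^*$ is finite.

\begin{corollary}\label{cor:approx}
For public supervisors with $\Sigma_s=\Sigma_o$, the horizon $K^*$ is computable.
Moreover, given integers $K,\lambda\ge1$, one can either construct a supervisor enforcing $K$ or correctly report that $K^*<(1+1/\lambda)K$, using $(\lambda+3)^{O(n)}|\Sigma||\Gamma|$ operations after reading $K$.
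\end{corollary}

\begin{proof}
Run Algorithm~\ref{alg}.
If it answers ``Yes'', use the supervisor of Theorem~\ref{th:main}.
If it answers ``No'' and $K\ge2n^33^n$, then $K^*<K$.
In the remaining case, put $h=\lceil K/\lambda\rceil<2n^33^n$.

The \emph{record} of $\alpha$ consists of $|\alpha|\bmod h$, the set $E(\alpha)$, and the sets $Y_j(\alpha)$ with $0\le j<K+h$ and $j\equiv|\alpha|\pmod h$.
These are at most $\lambda+2$ nested sets, so there are at most $h(\lambda+3)^n$ possible records.
By~\eqref{eq:rec}, a record and a label $(\gamma,\sigma)$ determine the next record.
Run Algorithm~\ref{alg} without promotions, replacing pairs by records whose innermost set is nonempty.

If some supervisor enforces $K+h-1$, the records of its feasible observations form a viable set.
So a negative answer implies $K^*<K+h-1\le(1+1/\lambda)K$.
After a positive answer, the construction in (iii)$\Rightarrow$(i) gives a nonblocking supervisor that keeps the innermost set nonempty.
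This set has index at least $K$, so the supervisor enforces $K$.

With $h=1$, the same procedure decides exactly whether a given $K\ge0$ is enforceable.
Together with Theorem~\ref{th:main}, it computes $K^*$.
\end{proof}

\subsection{Optimality of the base}

\begin{theorem}\label{th:low1}
There are $n$-state plants with one secret state, $O(n^2)$ events, and $\Sigma_s=\Sigma_o=\Sigma$ for which $3^{n-o(n)}\le K^*<\infty$.
\end{theorem}

\begin{proof}
We store a counter in the pair $(E,A)$.
Let $b$ be a positive multiple of $3$.
Let $\Z$ be the set of maps $z:\{1,\ldots,b\}\to\{0,1,2\}$ that take each value $b/3$ times.
Then $C=|\Z|\ge3^b/(b+1)^2$.
Order $\Z$, let $z_0$ be its first element, and let $z^+$ be the cyclic successor of $z$.
Fix permutations $\pi_z$ with $z^+(\pi_z(p))=z(p)$ for all $p$.

The states are \emph{cells} $(i,p)$ with $1\le i\le m$ and $1\le p\le b$, \emph{control states} $c_1,\ldots,c_{m+1}$, and states $v_1,\ldots,v_{b/3},s,s',h,\top,\bot$.
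The initial states are $s$ and $s'$, and only $s$ is secret.
The unmarked states are $s$, $\bot$, and the control states.
The events and all transitions are as follows.
\begin{itemize}
\item The event $\mathit{start}$ leads from $s$ to $c_1$, to $h$, and to the cells $(i,p)$ with $z_0(p)=1$.
It leads from $s'$ to all $v_j$ and to the cells with $z_0(p)=2$.
\item There is an \emph{operation} $[i,z]$ for each $1\le i\le m$ and $z\in\Z$.
It loops at $h$ and at the cells $(i',p)$ with $i'\ne i$.
It sends $(i,p)$ to $\bot$ if $z(p)=0$, and to $(i,\pi_z(p))$ otherwise.
If $p$ is the $j$-th position with $z(p)=2$, it also sends $(i,p)$ to $v_j$.
Finally, it sends $c_i$ to $c_{i+1}$ if $z^+=z_0$, and to $c_1$ otherwise.
\item The event $\$$ leads from $c_{m+1}$ to $\top$.
\item For $1\le j\le b/3$, the \emph{probe} $e_j$ leads from $h$ and from $v_j$ to $\top$.
\end{itemize}
Only the probes are uncontrollable.

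Consider a counter with $m$ digits from $\Z$, all initially $z_0$.
In control state $c_i$, $i\le m$, the \emph{correct} operation is $[i,z]$, where $z$ is the current $i$-th digit; it changes this digit to $z^+$.
Correct operations increment the counter repeatedly, and they reach $c_{m+1}$ after some number $L\ge C^m$ of operations.
Let $w$ consist of $\mathit{start}$, these $L$ operations, and $\$$.
By induction, after $\mathit{start}$ and any number of correct operations, a cell $(i,p)$ is reachable exactly when the $i$-th digit has value $1$ or $2$ at $p$.
It is reachable by a non-secret run exactly when this value is $2$.
Moreover, $h$ is reachable, and each $v_j$ is reachable by a non-secret run.

The supervisor that enables, among the controllable events, only the next event of $w$ is nonblocking.
Every closed-loop string other than $w$ has a non-secret run.
The run on $w$ has $L+2$ events after its only secret state.
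So $L+1$ is enforceable.

Suppose that $V$ enforces $L+2$.
It enables $\mathit{start}$, since $s$ is unmarked.
Since $c_1$ must then reach a marked state, $V$ allows a sequence of operations leading from $c_1$ to $c_{m+1}$, followed by $\$$.
Suppose that this sequence has a first incorrect operation $[i,z]$.
Its index $i$ agrees with the control state, so $z$ differs from the true digit $z'$.
If their zero sets differ, a reachable cell is sent to $\bot$, and $V$ is blocking.
Otherwise $z(p)=2$ and $z'(p)=1$ for some $p$.
The corresponding probe then gives a closed-loop string of length at most $L+2$ that has no non-secret run.
Both cases are impossible, so $V$ allows $w$.
But $w$ has length $L+2$ and no non-secret run, again a contradiction.
Hence $K^*=L+1$.

Take $b=3\lfloor\frac13\log_3m\rfloor$ and let $m\to\infty$.
Then $n=(1+o(1))bm$, there are $O(m^2)$ events, and $C^m=3^{n-o(n)}$.
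Intermediate values of $n$ are obtained by adding isolated states.
\end{proof}

\section{Enforcement under different observations}\label{sec4}

\subsection{An upper bound on $K$}

When the supervisor cannot count the intruder's observations, a single counter of range $K$ may not suffice.
The following example uses nested loops of a kind familiar from distance automata~\cite{Simon}.

\begin{example}\label{ex:nested}
Let the supervisor be private, with $\Sigma_s=\Sigma_c=\{a_1,\ldots,a_{d+1}\}$ and $\Sigma_o=\{t,r\}$.
Let $u$ be one further event.
State $0$ loops on $a_1,\ldots,a_d$, state $1$ loops on $t$, and there are transitions $0\xrightarrow{a_{d+1}}3$ and $2\xrightarrow{r}3$.
For $1\le i\le d$, add
\begin{gather*}
0\xrightarrow{a_j}s_i\ \ (i<j\le d),\qquad s_i\xrightarrow{u}q_i,\qquad q_i\xrightarrow{a_i}q_i'\xrightarrow{t}q_i,\\
q_i\xrightarrow{a_j}q_i\ \ (j<i),\qquad q_i\xrightarrow{a_j}2\ \ (j>i).
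\end{gather*}
The initial states are $0$, $1$, and the $s_i$.
The $s_i$ are secret, and only $0$ is unmarked.

An observation $t^k$ has a non-secret witness, while $t^kr$ has a $K$-clean witness exactly when $k\ge K$.
So, in the words that the supervisor allows, each maximal (possibly empty) factor over $\{a_1,\ldots,a_i\}$ that is followed by a larger letter must contain $a_i$ at least $K$ times.
Put $w_0=\epsilon$ and $w_i=(w_{i-1}a_i)^Kw_{i-1}$.
Allowing just the prefixes of $w_da_{d+1}$ enforces $K$, so $K^*=\infty$.
On the other hand, every supervisor enforcing $K$ allows a word ending in $a_{d+1}$, and every such word has length at least $K^d$.
Considering a shortest one shows that a finite-state supervisor needs at least $K^d$ states.
\end{example}

The horizon is nevertheless computable.
We use two standard facts.
A nondeterministic B\"uchi automaton with $k$ states has an equivalent deterministic parity automaton with $2^{O(k\log k)}$ states and $O(k)$ priorities~\cite{Piterman}.
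A parity game with $N$ vertices and $d$ priorities is positionally determined and can be solved in time $N^{O(d)}$~\cite{Zielonka}.

\begin{theorem}\label{th:gen}
Assume one of the following:
\begin{enumerate}
\item[(a)] the supervisor is private, and $\Sigma_o$, $\Sigma_s$, $\Sigma_c$ are arbitrary;
\item[(b)] the supervisor is public and $\Sigma_s\subseteq\Sigma_o$;
\item[(c)] the supervisor is public and $\Sigma_o\cup\Sigma_c\subseteq\Sigma_s$.
\end{enumerate}
Then $K^*=\infty$ or $K^*\le2^{O(n^22^n)}$.
Whether $K^*=\infty$ is decidable in doubly exponential time, and $K^*$ is computable.
In case (c) with $G$ deterministic and $\Sigma_s=\Sigma$, a finite $K^*$ is less than $2n^33^n$.
\end{theorem}

\begin{proof}[Proof for cases (a) and (b)]
\emph{Step 1: a weighted concurrent composition.}
Following the two-stage construction of~\cite{Han22}, define an automaton $H$ with the $Q=2n2^n$ states $(x,Z,i)$, where $x\in X$, $Z\subseteq X$, and $i\in\{0,1\}$.
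Its initial states are $(x,X_0,0)$ and $(x,X_0\cap X_{NS},1)$ for $x\in X_0$.
Under a decision $\gamma$, each $(x,\sigma,x')\in\gamma$ gives the following transitions with event $\sigma$:
\[
\begin{array}{lll}
(x,Z,i)\to(x',Z,i) & \text{of weight }0 & \text{if }\sigma\notin\Sigma_o,\\
(x,Z,0)\to(x',\Post_{\gamma',\sigma}(Z),0) & \text{of weight }0 & \text{if }\sigma\in\Sigma_o,\\
(x,Z,0)\to(x',\Post_{\gamma',\sigma}(Z)\cap X_{NS},1) & \text{of weight }0 & \text{if }\sigma\in\Sigma_o,\\
(x,Z,1)\to(x',\Post^{ns}_{\gamma',\sigma}(Z),1) & \text{of weight }1 & \text{if }\sigma\in\Sigma_o.
\end{array}
\]
These formulas use $\Sigma_o$-steps, with $\gamma'=\delta$ in case (a) and $\gamma'=\gamma$ in case (b).
A \emph{leak} is a path from an initial state to a state $(x,\emptyset,1)$.
By~\eqref{eq:rec}, a nonblocking $V$ enforces $K$ if and only if there is no leak of weight at most $K$ under its decisions.

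For $\sigma\in\Sigma_s$, let $c_{\gamma,\sigma}(q,q')$ be the least weight of a path of $H$ from $q$ to $q'$ under $\gamma$ whose string is in $(\Sigma\setminus\Sigma_s)^*\sigma$.
Let $c_\gamma(q)$ be the least weight of a path under $\gamma$ from $q$ to a state $(x,\emptyset,1)$ with no event of $\Sigma_s$.
All finite values of these functions are at most $Q$.

\emph{Step 2: a game without $K$.}
A position is a triple $(E,O,R)$, where $O\subseteq E\subseteq X$ and $R$ is a set of states of $H$.
Initially $E=O=X_0$, and $R$ consists of the initial states of $H$.
In each round, Controller chooses a decision $\gamma$ live at $E$ and a move under $\gamma$ for each state of $E$.
Spoiler then has two options.
\begin{itemize}
\item If $c_\gamma(q)<\infty$ for some $q\in R$, Spoiler may \emph{stop} the play and win.
\item Spoiler may choose $\sigma\in\Sigma_s$ with $\Post_{\gamma,\sigma}(E)\ne\emptyset$, together with any set of \emph{arcs} $(q,q')$ such that $q\in R$ and the weight $c_{\gamma,\sigma}(q,q')$ is finite.
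Then $E$ and $O$ are updated as in Section~\ref{sec2}, and $R$ becomes the set of ends of the chosen arcs.
\end{itemize}
A player with no legal choice loses.
Controller wins an infinite play if it has infinitely many resets, or if the arcs chosen in successive rounds contain an infinite path with infinitely many arcs of positive weight.

A B\"uchi automaton with $O(Q)$ states recognizes this condition, by guessing which alternative holds and, for the second, the path.
Taking the product with its determinization gives a parity game with $M=2^{O(Q\log Q)}$ positions at the start of a round.
Including the intermediate positions, this game can be built and solved in doubly exponential time.

\emph{Step 3: if Controller wins, then $K^*=\infty$.}
Fix $K$ and a winning strategy.
During a play, let $d_t(q)$ be the least weight of a path from an initial state to $q$ along the labels $(\gamma,\sigma)$ of the first $t$ rounds.
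Let Spoiler never stop, and in round $t+1$ choose exactly the arcs with
\[
d_t(q)+c_{\gamma,\sigma}(q,q')=d_{t+1}(q')\le K.
\]
By induction, $R=\{q:d_t(q)\le K\}$ after $t$ rounds, and every path of chosen arcs has weight at most $K$.
Only the events $\sigma$ remain free, so Controller's strategy defines a supervisor and a move assignment.
Because the strategy wins, stopping is never possible, and hence there is no leak of weight at most $K$.
The second winning alternative never holds, so every infinite play has infinitely many resets.
By Lemma~\ref{lem:nb}, the supervisor enforces $K$.

\emph{Step 4: if Spoiler wins, then $K^*<MQ^2+Q$.}
Fix a positional winning strategy of Spoiler in the parity game.
In a play that follows it, a path of chosen arcs has at most $MQ$ positive arcs.
Otherwise two positive arcs start at the same game position and the same state of $H$.
Controller could then repeat the rounds between them forever and win by the second alternative.
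Every state of $R$ is the end of a path of chosen arcs from an initial state.
So, whenever Spoiler stops, there is a leak of weight at most $MQ^2+Q$.

If some $V$ enforced $MQ^2+Q$, Controller could play $V$ with the moves of Lemma~\ref{lem:nb}.
Controller would always have a legal choice, Spoiler's strategy would never stop, and an infinite play would have infinitely many resets.
This contradicts the choice of Spoiler's strategy.
Note that $MQ^2+Q=2^{O(n^22^n)}$.

\emph{Step 5: computing $K^*$.}
For a fixed $K$, replace $R$ by the vector $\min\{d_t,K+1\}$, which is updated deterministically.
Allow stopping exactly when $d_t(q)+c_\gamma(q)\le K$ for some $q$, and require infinitely many resets.
By Step~1 and Lemma~\ref{lem:nb}, Controller wins this finite game exactly when $K$ is enforceable.
By Steps 3 and 4, only finitely many values of $K$ need to be tried.
\end{proof}

\begin{proof}[Proof for case (c)]
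For $w\in\Sigma_s^*$, let $q(w)$ be the set of last states of runs of $G$ with $P_s$-projection $w$.
Write $w\sim w'$ if $P(w)=P(w')$ and $q(w)=q(w')$.
This relation is preserved by appending an event.

Let $V$ enforce $K$, and let $L$ be its set of feasible strings.
Since $\Sigma_c\subseteq\Sigma_s$, a run of $G$ belongs to $V/G$ exactly when its $P_s$-projection is in $L$.
Let $V'$ enable a controllable event after $w$ if and only if $V$ enables it after some $w'\in L$ with $w'\sim w$.
Then $V'/G$ contains every run of $V/G$.
By induction on length, each string $w$ feasible for $V'$ is equivalent to some $w'\in L$.
So the two closed loops have the same projections under $P$, and all witnesses remain available.

Suppose that a run of $V'/G$ with projection $w$ ends in $x$.
Then $x\in q(w')$, so $V$ allows a continuation from $x$ to $X_m$ after $w'$.
The supervisor $V'$ allows the same continuation after $w$.
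Hence $V'$ enforces $K$.

We may therefore restrict attention to supervisors that depend only on $P(w)$ and $q(w)$.
Let $G'$ be the reachable product of $G$ with the observer that computes $q$, with secret and marked states inherited from $G$.
It has $n'\le n2^n$ states $(x,q)$, and its runs correspond to those of $G$.
Let $\Gamma'$ consist of the transition sets of $G'$ obtained by choosing a decision of $G$ for each $q$.
Then $|\Gamma'|\le2^{|\Sigma|2^n}$, and the restricted supervisors are exactly the maps $\Sigma_o^*\to\Gamma'$.
Theorem~\ref{th:main}, Remark~\ref{re:time}, and Corollary~\ref{cor:approx}, applied to $G'$ and $\Gamma'$, give the claims.
If $G$ is deterministic and $\Sigma_s=\Sigma$, then $q=\{x\}$ and $n'\le n$.
\end{proof}

\subsection{A doubly exponential lower bound}

The next theorem applies to both (a) and (b).
Since $\Sigma_o=\Sigma$ in it, public and private supervisors have the same horizon.

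\begin{theorem}\label{th:low2}
There are $n$-state plants with one secret state, $O(n)$ events, and $\Sigma_c=\Sigma_s\subseteq\Sigma_o=\Sigma$ for which $2^{2^{n-o(n)}}\le K^*<\infty$.
\end{theorem}

\begin{proof}
Let $b\ge2$ be even, and let $\Z$ be the linearly ordered set of $(b/2)$-element subsets of $\{1,\ldots,b\}$.
An \emph{address} is an element of $\Z^m$, and the $\ell=|\Z|^m$ addresses are ordered lexicographically.
A sequence of addresses is \emph{good} if any two equal entries are separated by a larger one.
The largest address occurs at most once in a good sequence.
By induction, the maximum length of a good sequence is therefore $2^\ell-1$.

Put $\Sigma_c=\Sigma_s=\Z\cup\{\#,\$\}$.
The other events are a \emph{claim} $\bar z$ and an \emph{erasure} $\hat z$ for each $z\in\Z$, and an event $!$.
A \emph{round} is a string $a_1\bar z_1\cdots a_k\bar z_k\#$ with $a_j,z_j\in\Z$.
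It is \emph{tied} if $a_1\cdots a_k=z_1\cdots z_k$, and \emph{low} if $a_1\cdots a_k<z_1\cdots z_k$.
A \emph{challenge} is a sequence of rounds followed by exactly $m$ erasures and $!$, in which some two tied rounds have only low rounds between them.

The plant is the disjoint union of three parts, each with one initial state.
\begin{itemize}
\item The \emph{format part} is a complete deterministic automaton with $O(m)$ states.
It marks exactly the strings whose $P_s$-projection is in $(\Z^m\#)^*\$$.
Its initial state has no incoming transitions and is the only secret state of the plant.
\item For the \emph{referee}, take a complete deterministic automaton that accepts exactly the challenges.
It needs only $O(2^b+m)$ states: during the rounds it stores one element of $\Z$ and a bounded amount of comparison data, and afterwards it counts erasures.
Delete its accepting states and its $\$$-transitions.
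It then has a run on a $\$$-free string exactly when no prefix is a challenge.
\item The \emph{memory part} has an initial state $g$, a state $\top$ that loops on all events, and cells $(i,p)$ with $i\in\mathbb Z/m\mathbb Z$ and $1\le p\le b$.
The state $g$ loops on all events except $!$ and $\$$.
The cells loop on $\Z\cup\{\#\}$.
A claim $\bar z$ sends each $(i,p)$ to $(i+1,p)$, and also sends $g$ to $(1,p)$ for $p\in z$.
An erasure $\hat z$ sends $(i,p)$ to $(i+1,p)$ unless $i=0$ and $p\in z$.
The event $!$ sends every cell to $\top$.
\end{itemize}
All states of the last two parts are marked.

Consider a challenge in which every round has $m$ claims.
Just before the $j$-th erasure, the cell $(0,p)$ is reachable exactly when $p$ belongs to the $j$-th claim of some round.
The memory part thus has no run on the challenge exactly when, for each $j$, the $j$-th erasure contains the $j$-th claim of every round.
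All these sets have size $b/2$.
So the condition says that all rounds claim the same address and the erasures spell that address.
In every other case there is a non-secret run to $\top$.

Let the supervisor write out a good sequence of $2^\ell-1$ addresses, each followed by $\#$, and then $\$$, enabling one controllable event at a time.
It is nonblocking, and we show that it enforces $K=2^\ell$.
On a string longer than $K$, the format run is $K$-clean.
A closed-loop string of length at most $K$ contains no $\$$.
If none of its prefixes is a challenge, the referee gives a non-secret run.
If a prefix is a challenge, its rounds cannot all claim the same address, because the written sequence is good.
Then the memory part gives a non-secret run.

Now suppose that $V$ enforces $K=4(m+1)2^\ell$.
Since the format part is complete, events outside $\Sigma_s$ can be freely inserted into or deleted from closed-loop strings.
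By nonblockingness, $V$ therefore allows a string in $(\Z^m\#)^*\$$.
This string has no non-secret run, so it is longer than $K$ and contains at least $2^\ell$ addresses.
Among the first $2^\ell$ of them, some address $z_1\cdots z_m$ occurs twice with only smaller addresses in between.
Insert claims of this address throughout these $2^\ell$ entries, and append $\hat z_1\cdots\hat z_m!$.
The result is a closed-loop challenge of length at most $K$ with no non-secret run, a contradiction.
Hence $2^\ell\le K^*<\infty$.

Take $b=2\lfloor\frac12\log_2m\rfloor$ and let $m\to\infty$.
Then $n=bm+O(m)$, there are $O(m)$ events, and $\ell\ge(2^b/(b+1))^m=2^{n-o(n)}$.
Isolated states again supply the intermediate values of $n$.
\end{proof}

\section{Concluding remarks}\label{sec5}

For nonblocking supervisors, enforcing strong $K$-step opacity for each $K$ is a weaker requirement than enforcing strong infinite-step opacity.
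In the settings considered here, it is still decided by a structure independent of $K$ and by a single value of $K$.
The largest finite horizon of an $n$-state plant is $3^{n\pm o(n)}$ for a public supervisor that shares the intruder's observation.
It is $2^{2^{n\pm o(n)}}$ for private supervisors, and for public supervisors that see no more than the intruder.

We have not shown that the doubly exponential bound is tight in case (c) of Theorem~\ref{th:gen}, and our results do not cover public supervisors outside cases (b) and (c).
The supervisors constructed here also need not be maximally permissive.
It would be useful to know how much behavior must be given up in exchange for memory that grows only linearly with $K$.

\end{document}
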